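# Retractions of Every Order at Linear Cost in the Embedded Manifold of Low-rank Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

An online learner that keeps an $n\times m$ model at rank $k$ needs an inexpensive substitute for following a geodesic. Shalit, Weinshall and Chechik gave a local second-order retraction that costs $O((n+m)k)$ for a rank-one gradient. We show that the same cost suffices for every fixed order, using retractions defined on the whole tangent bundle, with a dimension-free error bound. The main tool is a reduction of the geodesic to a geodesic of a small matrix on a Krylov subspace. The reduction converges factorially wherever the exponential mapping is defined, and so also gives an algorithm for the exponential mapping itself. We then determine how much the model must change. For rank-one gradients and $2\le s\le k$, the highest order of a retraction that changes the model by a matrix of rank at most $s$ is exactly $4s-5$. For short steps, accuracy $\varepsilon$ requires rank $\Theta(\log(1/\varepsilon)/\log\log(1/\varepsilon))$ in the worst case. We also treat positive semidefinite models and sparse gradients.

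**Keywords:** low rank, Riemannian manifolds, retractions, exponential mapping, Krylov subspaces, online learning

## 1. Introduction

Low-rank matrices serve as models in similarity learning, multi-label ranking and multitask regression. In these problems a single example often contributes a gradient of rank one. A rank-$k$ model has about $(n+m)k$ parameters, so this is the natural budget for one online update.

Riemannian gradient descent would ideally move the model along a geodesic. In practice the geodesic is replaced by a *retraction*, whose *order* is the number of derivatives it shares with the geodesic. The main theorem of Shalit et al. (2012, Theorem 3) gives a retraction of order two on a neighborhood of the zero tangent vector. Their algorithm, LORETA, evaluates it in $O((n+m)k)$ operations for a rank-one gradient, and changes the model by a matrix of rank at most two.

Many other second-order retractions are now known (Absil and Oseledets, 2015; Séguin et al., 2024). Higher accuracy can be obtained by integrating the geodesic equations, whose direct evaluation costs $O((n+m)k^2)$ at each stage. To our knowledge, no order above two has been obtained within the online budget, and no lower bound relates the order to the rank of the update.

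This paper addresses both questions. For a rank-one gradient, our results compare with LORETA as follows.

| | Accuracy | Domain | Cost |
|---|---|---|---|
| Shalit et al. (2012) | order $2$, update rank $2$ | local | $O((n+m)k)$ |
| Theorems 3 and 5(a) | any order $d$ | all tangent vectors | $O((n+m)k+dk^2+d^5)$ |
| Theorems 4 and 5(b) | any tolerance $\varepsilon$ | domain of the exponential | $O((n+m)k+Jk^2+J^6)$ and one small SVD |
| Theorem 6 | order $4s-5$, update rank $s$, optimal | local | $O((n+m)k)$ for fixed $s$ |

Here $J=1+\rho_*+\log(1/\varepsilon)$, where $\rho_*$ is the step length divided by a given lower bound on the $k$-th singular value along the geodesic. In the second and third rows, the accuracy does not affect the term that involves $n$ and $m$.

Section 2 introduces the geometry. Section 3 presents the retractions, the algorithm and the lower bounds. Sections 4 and 5 cover positive semidefinite (PSD) models and sparse gradients, and Section 6 reviews earlier work. The longer proofs are in the appendices.

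## 2. Geodesics and Retractions on the Low-rank Manifold

Let $\mathcal M=\mathcal M_k^{n,m}$ be the manifold of real $n\times m$ matrices of rank $k$, with the Frobenius metric. We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $\sigma_i$ for the $i$-th largest singular value and $W^\dagger$ for the pseudoinverse. Costs count exact arithmetic operations, square roots and comparisons.

### 2.1 The Tangent Space and the Geodesic Equation

Write $W\in\mathcal M$ as $W=ASB^T$, where $A$ and $B$ have $k$ orthonormal columns and $S$ is invertible. Put $P_A=AA^T$ and $P_B=BB^T$. The projection onto the tangent space $T_W\mathcal M$ is

$$P_W(Z)=Z-(I-P_A)Z(I-P_B).$$

Thus $N$ is normal at $W$ exactly when $W^TN=0$ and $NW^T=0$. A geodesic is a curve with normal acceleration, and it has constant speed. The geodesic from $W$ with velocity $\xi$ is denoted $\gamma(t)=\mathrm{Exp}_W(t\xi)$. It can be continued as long as $\sigma_k(\gamma(t))$ stays away from zero.

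We call $(X,H,\Pi,\Gamma)=(\dot c,\ c^\dagger,\ I-cc^\dagger,\ I-c^\dagger c)$ the *state* of a smooth curve $c$ in $\mathcal M$.

**Lemma 1** *(a) The state satisfies*

$$
\begin{aligned}
\dot X&=2\Pi XHX\Gamma+P_c(\ddot c), &\dot H&=-HXH+HH^TX^T\Pi+\Gamma X^TH^TH,\\
\dot\Pi&=-\Pi XH-H^TX^T\Pi, &\dot\Gamma&=-HX\Gamma-\Gamma X^TH^T.
\end{aligned}\tag{1}
$$

*(b) Suppose the columns of $W$ and $\xi$ lie in a subspace $\mathcal X$, and their rows lie in a subspace $\mathcal Y$. Then the same holds for $\gamma(t)$, and $\gamma$ is a geodesic of the manifold of rank-$k$ matrices with this property.*

**Proof** See Appendix A. ■

For a geodesic, $P_c(\ddot c)=0$ and (1) is a closed polynomial system. Comparing powers of $t$ yields its first $d$ Taylor coefficients with $O(d^2)$ matrix products.

### 2.2 Retractions of Higher Order

**Definition 2** *A retraction of order $d\ge1$ is a smooth map $(W,\xi)\mapsto R_W(\xi)\in\mathcal M$, defined on an open neighborhood of the zero section of $T\mathcal M$, such that $R_W(t\xi)=\mathrm{Exp}_W(t\xi)+O(t^{d+1})$ for all $W$ and $\xi$.*

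For $d=1,2$ these are the usual notions (Absil et al., 2008). When $A^TYB$ is invertible, put

$$\Phi_W(Y)=YB(A^TYB)^{-1}A^TY.$$

In orthonormal bases extending $A$ and $B$, this map keeps the blocks $Y_{11},Y_{12},Y_{21}$ and replaces $Y_{22}$ by $Y_{21}Y_{11}^{-1}Y_{12}$. Hence $\Phi_W(Y)$ is the unique matrix of rank at most $k$ with tangential part $P_W(Y)$, and its rank is exactly $k$. This is the formula behind the orthographic retraction (Absil and Malick, 2012).

## 3. High-order Online Updates on the Low-rank Manifold

Throughout, $\xi\in T_W\mathcal M$ and

$$\sigma=\sigma_k(W),\qquad \nu=\|\xi\|_F,\qquad \rho=\nu/\sigma .$$

Section 3.1 defines the retractions, and Section 3.2 evaluates them for gradients of low rank. Section 3.3 gives sharp bounds for gradients of rank one.

### 3.1 The General-order Retraction

**Theorem 3** *Let $d\ge2$. Let $X_0=\xi,X_1,X_2,\dots$ be the Taylor coefficients of $X(t)$ determined by (1) with $P_c(\ddot c)=0$, and let*

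$$\zeta=\sum_{i=0}^{d-1}\frac{X_i}{i+1},\qquad \theta=\frac1{1+\|W^\dagger\zeta\|_F^{2d}}.$$

*Then*

$$R^{(d)}_W(\xi)=\Phi_W(W+\theta\zeta)$$

*is a retraction of order $d$. It is rational in $\xi$, and it is defined and has rank exactly $k$ on all of $T\mathcal M$. If $\rho\le1/24$, then*

$$\|R^{(d)}_W(\xi)-\mathrm{Exp}_W(\xi)\|_F\le(12\rho)^d\,\|\xi\|_F.\tag{2}$$

**Proof** See Appendix B. ■

The bound does not involve $n$, $m$, $k$ or the largest singular value of $W$.

### 3.2 Low-rank Gradients

Let $\xi=P_W(G_1G_2^T)$, where $G_1$ and $G_2$ have $r\le2k$ columns and include the step size. Define the block Krylov spaces

$$\mathcal V_j=\sum_{i=0}^{j-1}\mathrm{col}\Big((W^\dagger W^{\dagger T})^i\,[\,P_BG_2,\ W^\dagger G_1\,]\Big),\qquad \mathcal U_j=W\mathcal V_j .$$

Let $\ell=\dim\mathcal V_j\le 2jr$, and split the model as

$$W=W_0+W_1,\qquad W_0=WP_{\mathcal V_j}.$$

The two parts have ranks $\ell$ and $k-\ell$. The columns of $P_AG_1$ lie in $\mathcal U_j$ and those of $P_BG_2$ lie in $\mathcal V_j$. Therefore $\xi=P_{W_0}(G_1G_2^T)$ is also tangent to $\mathcal M_\ell^{n,m}$ at $W_0$. The next theorem shows that we may hold $W_1$ fixed and move only $W_0$.

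**Theorem 4** *Suppose $\gamma(t)=\mathrm{Exp}_W(t\xi)$ exists on $[0,1]$, with $\sigma_k(\gamma(t))\ge\sigma_*>0$. Put $\rho_*=\nu/\sigma_*$, and let $j\ge2$ satisfy*

$$\delta:=e^{32\rho_*}\frac{(2\rho_*)^{4j-2}}{(4j-2)!}<\frac12 .$$

*Then the geodesic $\gamma_0(t)=\mathrm{Exp}_{W_0}(t\xi)$ of $\mathcal M_\ell^{n,m}$ exists on $[0,1]$, satisfies $\sigma_\ell(\gamma_0(t))\ge\sigma_*/2$, and*

$$\|\mathrm{Exp}_W(\xi)-W_1-\mathrm{Exp}_{W_0}(\xi)\|_F\le\delta\sigma_*.$$

**Proof** See Appendix C. ■

The step may be arbitrarily long. By Lemma 1(b), $\gamma_0$ is a geodesic of matrices with at most $(2j+1)r$ rows and columns, once suitable bases are chosen. This leads to Algorithm 1.

---

**Algorithm 1: Riemannian gradient step of order $d$**

**Input:** $A,S,S^{-1},B$ with $W=ASB^T$. Gradient factors $G_1,G_2$. Depth $j=\max(2,\lceil(d+3)/4\rceil)$.

**Output:** $A',S',S'^{-1},B'$ with $A'S'B'^T=R^{(d)}_W(\xi)$. If $\xi=0$, the input is returned.

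| | Compute | Runtime |
|---|---|---|
| 1 | Orthonormal bases $A_+,B_+$ for the columns of $(I-P_A)G_1$, $(I-P_B)G_2$; $g_1=[A,A_+]^TG_1$, $g_2=[B,B_+]^TG_2$ | $O((n+m)kr)$ |
| 2 | Orthonormal basis $V$ for the columns of $(S^{-1}S^{-T})^i[B^TG_2,S^{-1}A^TG_1]$, $i<j$; orthonormal basis $U$ for the columns of $SV$ | $O(jrk^2)$ |
| 3 | $\hat U=\mathrm{diag}(U,I)$, $\hat V=\mathrm{diag}(V,I)$, $w=\mathrm{diag}(U^TSV,0)$, $x=P_w(\hat U^Tg_1g_2^T\hat V)$ | $O(jrk^2)$ |
| 4 | $y=R^{(d)}_w(x)$ | $O(d^2j^3r^3)$ |
| 5 | $K=\mathrm{diag}(S,0)+\hat U(y-w)\hat V^T$ and $K^\dagger$ | $O(jrk^2)$ |
| 6 | Products $\Omega_1,\Omega_2$ of at most $r$ reflections each, with $\Omega_1^TK\Omega_2=\mathrm{diag}(S',0)$; read $S'^{-1}$ from $\Omega_2^TK^\dagger\Omega_1$ | $O(rk^2)$ |
| 7 | $A',B'$ = first $k$ columns of $[A,A_+]\Omega_1$, $[B,B_+]\Omega_2$ | $O((n+m)kr)$ |

---

**Theorem 5** *(a) Algorithm 1 computes $R^{(d)}_W(\xi)$ exactly, in*

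$$O\big((n+m)kr+drk^2+d^5r^3\big)$$

*operations.*

*(b) Suppose $\mathrm{Exp}_W(\xi)$ exists and a bound $\sigma_*$ as in Theorem 4 is given. Let $0<\varepsilon<1$ and $J=1+\rho_*+\log(1/\varepsilon)$. A matrix $W'\in\mathcal M$ with $\|W'-\mathrm{Exp}_W(\xi)\|_F\le\varepsilon\sigma_*$ can be computed, in the same format, with*

$$O\big((n+m)kr+Jrk^2+J^6r^3\big)$$

*operations and one SVD of a matrix with $O(Jr)$ rows and columns.*

*All implied constants are absolute.*

**Proof** See Appendix D. ■

### 3.3 Rank-one Gradients and the Optimal Update Rank

Now let $k<\min(n,m)$ and $\xi=P_W(pq^T)$. We say that a retraction has *update rank $s$* if $\mathrm{rank}(R_W(\xi)-W)\le s$ for every such $\xi$ in its domain. Update rank one is impossible, since $\xi$ typically has rank two. By Lemma 1(b), the exponential mapping has update rank $k+1$. The next theorem settles all the values in between.

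**Theorem 6** *Let $2\le s\le k$.*

*(a) There is a retraction of order $4s-5$ with update rank $s$. For fixed $s$, it can be evaluated at $\xi=P_W(pq^T)$ in $O((n+m)k)$ operations.*

*(b) Suppose the nonzero singular values of $W$ are distinct. For almost every $(p,q)$ there is $c>0$ such that, for all small $t>0$,*

$$\sigma_{s+1}\big(\mathrm{Exp}_W(t\xi)-W\big)\ge c\,t^{4s-4}.$$

*In particular, no retraction with update rank $s$ has order $4s-4$.*

**Proof** See Appendix E. ■

Thus update ranks $2,3,4$ allow orders $3,7,11$. The case $s=2$ has a short formula. Put

$$
\begin{gathered}
p_0=P_Ap,\quad \alpha=p-p_0,\quad q_0=P_Bq,\quad \beta=q-q_0,\quad \mu=q^TW^\dagger p,\\
p_{i+1}=\mu\|\alpha\|^2\,W^{\dagger T}q_i,\qquad q_{i+1}=\mu\|\beta\|^2\,W^\dagger p_i .
\end{gathered}\tag{3}
$$

The third-order update is

$$W'=W+pq^T-\big(\kappa\alpha+\tfrac13p_1\big)\big(\beta+\tfrac13q_1\big)^T,\qquad \kappa=\frac{1-q_0^Ty}{1-\frac13q_1^Ty},\tag{4}$$

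where $y=(W+p_0q_0^T-\frac19p_1q_1^T)^\dagger(p_0-\frac13p_1)$. It gains one order over LORETA at the same update rank.

We can also prescribe the accuracy instead of the order. Let $s(\varepsilon)$ be the least $s$ with the following property: for all $n,m,k$, all $W$ and all $\xi=P_W(pq^T)$ with $\rho\le1/24$, some $W'\in\mathcal M$ satisfies $\mathrm{rank}(W'-W)\le s$ and $\|W'-\mathrm{Exp}_W(\xi)\|_F\le\varepsilon\sigma$.

**Theorem 7** *As $\varepsilon\to0$,*

$$s(\varepsilon)=\Theta\!\left(\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\right).$$

**Proof** See Appendix F. ■

The upper bound comes from Theorem 4, so in this regime the Krylov dimension is optimal up to a constant factor.

## 4. High-order Updates of Low-rank Positive Semidefinite Matrices

Let $\mathcal S_+(k,n)$ be the manifold of $n\times n$ PSD matrices of rank $k$. The PSD version of LORETA uses a local second-order retraction of Vandereycken and Vandewalle (2010). Our retractions apply to this manifold unchanged.

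**Corollary 8** *The restriction of $R^{(d)}$ is a retraction of order $d$ on $\mathcal S_+(k,n)$. It is defined on the whole tangent bundle and satisfies (2). For a rank-one ambient gradient it costs $O(nk+dk^2+d^5)$.*

**Proof** Transposition is an isometry of $\mathcal M_k^{n,n}$, so a geodesic with symmetric initial data stays symmetric. A continuous path of symmetric matrices of constant rank has constant signature. The geodesic therefore stays in $\mathcal S_+(k,n)$, and is a geodesic of this submanifold.

It follows that $\zeta$ is symmetric. Taking $B=A$ shows that $R^{(d)}_W(\xi)$ is symmetric too. By Theorem 3, the path $t\mapsto R^{(d)}_W(t\xi)$ has rank $k$ for every $t$, so it remains PSD. Finally, an ambient step $pq^T$ projects to $\xi=P_W(\frac12(pq^T+qp^T))$, and Theorem 5(a) applies with $r=2$. ■

## 5. Sparse Gradients

Shalit et al. (2012, Section 5) sought updates that benefit from sparse data. Only lines 1 and 7 of Algorithm 1 handle long vectors. We can perform both implicitly by storing each tall factor as a product, a device used by Brand (2006) and Vincent et al. (2015).

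**Corollary 9** *Store $A=\hat AT$ through $\hat A$, $T$ and $T^{-1}$, where $T$ is $k\times k$, and store $B$ likewise. Let $p$ and $q$ have $z$ nonzero entries in total. Given $W,p,q$, for all but finitely many $\eta$ the update $R^{(d)}_W(P_W(\eta pq^T))$ costs $O(zk+dk^2+d^5)$. For the remaining $\eta$, the bound of Theorem 5(a) holds.*

**Proof** We treat $A$; the argument for $B$ is the same. Computing $A^Tp$ and $\|\alpha\|^2=\|p\|^2-\|A^Tp\|^2$ costs $O(zk+k^2)$, and lines 2–6 need nothing else about $p$. If $\alpha=0$, then $A'=A$.

Otherwise $A_+=(p-AA^Tp)/\|\alpha\|$ and $\Omega_1$ is at most one reflection. So $A'=A+(Af+\tau p)g^T$, with $f,g\in\mathbb R^k$ and $\tau\in\mathbb R$ available in $O(k)$ operations. If $1+g^Tf\ne0$, set

$$T'=T(I+fg^T),\qquad \hat A'=\hat A+\tau p\,g^TT'^{-1},$$

and obtain $T'^{-1}$ from the Sherman–Morrison formula. This costs $O(zk+k^2)$.

If $1+g^Tf=0$, keep $T$ and add $(Af+\tau p)g^TT^{-1}$ to $\hat A$, at cost $O(nk)$. In this case $0\ne A'f=-\tau p$, so $p$ lies in the column space of the new model $W'(\eta)$. The matrix $[W'(\eta),p]$ is rational in $\eta$ and has rank $k+1$ at $\eta=0$. Hence this case occurs for only finitely many $\eta$. ■

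## 6. Related Work

The closest work is Shalit et al. (2012), from which we take the cost model and the idea of maintaining pseudoinverses by the formulas of Meyer (1973). Absil and Oseledets (2015) compare first- and second-order retractions on $\mathcal M$ with the exponential mapping, and find the latter the least efficient. Séguin et al. (2024) derive a further second-order retraction from a low-rank integrator. Charous and Lermusiaux (2023) construct high-order approximations of the truncated SVD. Their target is the projection, which in general matches the geodesic only to second order. Knight (2026) uses the projection to train low-rank architectures, and argues for more accurate approximations of the exponential mapping.

Geodesic equations in factored form appear in Vandereycken et al. (2009) for PSD matrices and in Feppon and Lermusiaux (2018) for general matrices. Standard integrators turn them into high-order approximations, so the existence of high-order retractions is not in itself new. Mapping a truncated series back to the manifold is also a known idea. Gawlik and Leok (2018) develop it for the unitary group and the Grassmann and Stiefel manifolds. Gutman and Lobo (2026) prove that the Grassmann and Stiefel retractions are globally defined, and use them in higher-order optimization. The damping factor $\theta$ is an elementary device. Our contributions are the uniform error bound, the reduction in Theorem 4 with the resulting costs, and Theorems 6 and 7.

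Factorial error bounds for Krylov approximations of the matrix exponential go back to Saad (1992). Beckermann et al. (2018) use Krylov spaces to update matrix functions after low-rank perturbations. Theorem 4 is an analogue of these results for the nonlinear geodesic flow. The basis extension in line 1 of Algorithm 1 follows Brand (2006).

## 7. Discussion

With low-rank gradients, every fixed order of accuracy is available at the cost of reading the model a number of times proportional to the gradient rank. Any further accuracy is paid for only in computations of size independent of $n$ and $m$. For rank-one gradients, each additional unit of update rank between $2$ and $k$ gains exactly four orders.

These results concern a single update in exact arithmetic. We have not analyzed rounding errors, which matter for the maintained inverses, or measured the effect of the order on learning. The exact order–rank relation for gradients of rank $r>1$ is left open.

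## Appendix A. Proof of Lemma 1

The equation for $\dot H$ is the formula of Golub and Pereyra (1973) for the derivative of the pseudoinverse at constant rank. The equations for $\dot\Pi$ and $\dot\Gamma$ follow by the product rule.

Since $X$ is tangent, $\Pi X\Gamma=0$. Differentiate this identity, and multiply by $\Pi$ on the left and $\Gamma$ on the right. Using $\Pi\dot\Pi=-\Pi XH$ and $\dot\Gamma\Gamma=-HX\Gamma$, we get $\Pi\dot X\Gamma=2\Pi XHX\Gamma$. This is the normal part of $\ddot c$, which proves (a).

For (b), left multiplication by $2P_{\mathcal X}-I$ and right multiplication by $2P_{\mathcal Y}-I$ are isometries of $\mathcal M$ that fix $W$ and $\xi$. By uniqueness they fix $\gamma$. A geodesic contained in a submanifold is a geodesic of that submanifold. ■

## Appendix B. Proof of Theorem 3

From now on we exclude the trivial case $\xi=0$. Let $f$ be the polynomial vector field in (1), without the term $P_c(\ddot c)$. For any $a>0$, the *scaled state* $z=(X/\nu,aH,\Pi,\Gamma)$ of a geodesic satisfies $\dot z=(\nu/a)f(z)$. We use the norm

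$$|z|=\max(\|z_1\|_F,\|z_2\|,\|z_3\|,\|z_4\|).$$

Each component of $f$ is a sum of at most three signed products of at most five factors. Suppose $\dot z=\varrho f(z)$ and $|z(0)|\le b$, where $b\ge1$. By induction, the Taylor coefficients of $z$ are bounded in norm by those of

$$w(t)=b\,(1-12b^4\varrho t)^{-1/4}.\tag{5}$$

Indeed, $\dot w=3\varrho w^5$, and the coefficients of $w^5$ dominate those of every lower power of $w$.

**Domain.** Put $x=\|W^\dagger\zeta\|_F$. Then

$$A^T(W+\theta\zeta)B=S(I+\theta B^TW^\dagger\zeta B),\qquad \|\theta B^TW^\dagger\zeta B\|\le\frac{x}{1+x^{2d}}<1 .$$

So $R^{(d)}$ is defined everywhere and has rank $k$. The matrix $\zeta$ is a polynomial in $\xi,W^\dagger,P_A,P_B$ and their transposes. Hence $R^{(d)}$ is smooth, and rational in $\xi$.

**Error.** Let $\rho\le1/24$. The geodesic exists on $[0,1]$, since its length is less than $\sigma$. Taking $a=\sigma$ and $b=1$ in (5) gives

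$$\|X_i\|_F\le\tfrac14\nu(12\rho)^i\qquad(i\ge1).\tag{6}$$

Therefore $\zeta$ and $\gamma(1)-W$ have Frobenius norm at most $\frac98\nu<\sigma/12$. Moreover,

$$\|\gamma(1)-W-\zeta\|_F\le\frac{\nu(12\rho)^d}{2(d+1)}\le\frac{\nu(12\rho)^d}6,\qquad \|(1-\theta)\zeta\|_F\le2\nu(2\rho)^{2d}\le\frac{\nu(12\rho)^d}6 .$$

On the ball $\|Y-W\|_F\le\sigma/12$, both $\|Y_{21}Y_{11}^{-1}\|$ and $\|Y_{11}^{-1}Y_{12}\|$ are at most $1/11$. The derivative of $Y_{21}Y_{11}^{-1}Y_{12}$ thus has norm at most $2/11+1/121$, so $\Phi_W$ is 2-Lipschitz on this ball. Since $\Phi_W(\gamma(1))=\gamma(1)$, we obtain (2). Applying (2) to $t\xi$ gives the order. ■

## Appendix C. Proof of Theorem 4

We show that $c=W_1+\gamma_0$ has very small tangential acceleration, and then compare it with $\gamma$. Put $D=\gamma_0-W_0$ and $N=\ddot\gamma_0$, so that $c=W+D$.

Work on the largest initial subinterval of $[0,1]$ on which $\gamma_0$ exists and $\sigma_k(c)>\sigma_*/2$. There $c$ has rank $k$. Since $W_1$ has rank $k-\ell$, Weyl's inequality gives $\sigma_\ell(\gamma_0)\ge\sigma_k(c)$. By (1),

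$$\|N\|_F\le4\nu^2/\sigma_*=\sigma_*\omega^2,\qquad\text{where }\omega=2\rho_* .\tag{7}$$

**Step 1: Decay along the Krylov spaces.** For $1\le i\le j$, define the orthogonal projections $E_i=P_A-P_{\mathcal U_i}$ and $F_i=P_B-P_{\mathcal V_i}$. Then $E_i\xi=0$ and $\xi F_i=0$. The relations $W^\dagger\mathcal U_i=\mathcal V_i$ and $W^{\dagger T}\mathcal V_i\subset\mathcal U_{i+1}$ give

$$F_iW^\dagger=F_iW^\dagger E_i,\qquad E_{i+1}W^{\dagger T}=E_{i+1}W^{\dagger T}F_i\quad(i<j).\tag{8}$$

By Lemma 1(b), both $D$ and $N$ are annihilated by $E_j$ on the left and by $F_j$ on the right. Normality of $N$ at $\gamma_0$ means $W_0^TN=-D^TN$ and $W_0N^T=-DN^T$. Since $W_0^\dagger=W^\dagger P_{\mathcal U_j}$, it follows that

$$P_AN=-P_{\mathcal U_j}W^{\dagger T}D^TN,\qquad P_BN^T=-W^\dagger DN^T.\tag{9}$$

The projection $E_{i+1}$ commutes with $P_{\mathcal U_j}$, and $\|W^\dagger\|\le1/\sigma_*$. Combining (7), (8) and (9) yields

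$$\|NF_i\|\le\omega^2\|E_iD\|,\qquad \|E_{i+1}N\|\le\omega^2\|DF_i\| .$$

Write $\pi_i(t)=(\omega t)^i/i!$. We have $D(t)=t\xi+\int_0^t(t-\tau)N(\tau)\,d\tau$, so (7) gives $\|E_1D\|\le\sigma_*\pi_2$. Using the two inequalities alternately, and integrating twice each time, we obtain

$$\|E_iD(t)\|\le\sigma_*\pi_{4i-2}(t),\qquad \|D(t)F_i\|\le\sigma_*\pi_{4i}(t).\tag{10}$$

**Step 2: The tangential acceleration.** We claim that

$$N'=N-E_jW^{\dagger T}D^TN$$

is normal at $c$. First, $W_1=WF_j$ gives $Nc^T=N\gamma_0^T+NF_jW^T=0$, and hence $N'c^T=0$.

Next, (9) gives $P_AN'=-W^{\dagger T}D^TN$. Therefore

$$W^TN'=-P_BD^TN=-D^TN,$$

where the last equality holds because $D^TN=-W_0^TN$. Also $D^TN'=D^TN$, because $E_jD=0$. Adding the two equalities gives $c^TN'=0$, which proves the claim.

By (7), (8) and (10),

$$\|P_c(\ddot c)\|_F\le\|N-N'\|_F=\|E_jW^{\dagger T}(DF_{j-1})^TN\|_F\le\sigma_*\omega^2\pi_{4j-4}(t).$$

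**Step 3: Comparison.** Scale the states of $c$ and $\gamma$ with $a=\sigma_*$. They agree at $t=0$, and both lie in the convex set

$$\|z_1\|_F\le1,\quad \|z_2\|\le2,\quad \|z_3\|\le1,\quad \|z_4\|\le1 .$$

By the product rule, the four components of $f$ have Lipschitz constants at most $18,32,10,10$ on this set. Lemma 1(a) and Grönwall's inequality give

$$\|\dot c(t)-\dot\gamma(t)\|_F\le e^{32\rho_*}\sigma_*\omega\,\pi_{4j-3}(t).$$

One more integration gives $\|c(t)-\gamma(t)\|_F\le\delta\sigma_*$.

Consequently $\sigma_\ell(\gamma_0)\ge\sigma_k(c)\ge(1-\delta)\sigma_*$ on our subinterval, and $(1-\delta)\sigma_*>\sigma_*/2$. Thus $\gamma_0$ stays in a compact subset of $\mathcal M_\ell^{n,m}$, and neither condition defining the subinterval can fail at its endpoint. The subinterval is all of $[0,1]$. ■

## Appendix D. Proof of Theorem 5

**Correctness in (a).** Apply Theorem 4 to $t\xi$ as $t\to0$, with $\sigma_*=\sigma/2$. The Krylov spaces do not depend on $t\neq0$, so $\gamma(t)-W$ and $\gamma_0(t)-W_0$ agree through degree $4j-3\ge d$. The matrix $\zeta$ is therefore the same at $W$ and at $W_0$. Since $E_j\zeta=0$, we have $W^\dagger\zeta=W_0^\dagger\zeta$, so $\theta$ is also the same.

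The difference $R^{(d)}_{W_0}(\xi)-W_0-\theta\zeta$ is normal at $W_0$. It is annihilated by $E_j$ on the left and $F_j$ on the right, so it is normal at $W$ too. Thus $W_1+R^{(d)}_{W_0}(\xi)$ has rank at most $k$ and the same tangential part as $W+\theta\zeta$. By the uniqueness property of $\Phi_W$,

$$R^{(d)}_W(\xi)=W_1+R^{(d)}_{W_0}(\xi).$$

By Lemma 1(b), lines 1–4 compute the last term in orthonormal coordinates. Hence $R^{(d)}_W(\xi)=[A,A_+]K[B,B_+]^T$, and lines 6–7 restore the storage format.

**Cost in (a).** Only lines 5 and 6 need explanation. Meyer (1973) expresses $(M+uv^T)^\dagger$, for an arbitrary matrix $M$, through $M$, $M^\dagger$ and a bounded number of matrix–vector and outer products. The matrix $K$ has size $O(k)$ and differs from $\mathrm{diag}(S,0)$ by $O(jr)$ rank-one terms. So $K^\dagger$ costs $O(jrk^2)$.

The projections $I-KK^\dagger$ and $I-K^\dagger K$ have rank at most $r$. Their diagonals, and any one of their columns, cost $O(k^2)$. At most $r$ steps of pivoted Cholesky factorization therefore give bases of the null spaces of $K^T$ and $K$. Householder reflections move these spaces to the last coordinates, as line 6 requires.

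**Part (b).** Choose $j=O(J)$ so that $\delta\le\varepsilon/2$, which is possible because $i!\ge(i/e)^i$. We replace line 4 by a numerical integration of the small geodesic. With $a=\sigma_*/2$, its scaled state satisfies $\dot z=2\rho_*f(z)$ and $|z|\le1$.

Take $M=\lceil768\rho_*\rceil$ equal steps of the Taylor method of degree $d$. By (5), a solution that starts with norm at most $2$ has norm less than $3$ throughout one step. It differs from its Taylor polynomial by at most $2^{1-d}$. On the ball of radius $3$, the field $f$ has an absolute Lipschitz constant, so one step amplifies earlier errors by at most an absolute factor $C\ge2$.

The accumulated error is therefore at most $C^M2^{1-d}$, as long as the computed states have norm at most $2$. Choose $d=O(J)$ so that this error is at most $\varepsilon/(4+4\rho_*)$. The norm condition then holds by induction.

Integrating the computed velocity gives $\gamma_0(1)$ within $\varepsilon\sigma_*/4$. Truncating to rank $\ell$ by an SVD at most doubles this error. After adding $W_1$, we have a matrix of rank at most $k$ within $\varepsilon\sigma_*<\sigma_*$ of $\gamma(1)$, so its rank is exactly $k$. The integration costs $O(Md^2j^3r^3)=O(J^6r^3)$, and the other lines are unchanged. ■

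## Appendix E. Proof of Theorem 6

We use the notation (3) and write $H=W^\dagger$. Note that $\xi=pq^T-\alpha\beta^T$. Call $(p,q)$ *regular* if $\mu$, $\alpha$ and $\beta$ are nonzero, and assume this until stated otherwise. Put $h_{ij}=q_i^THp_j/\mu$, so that $h_{00}=1$.

The plan is to write $\mathrm{Exp}_W(t\xi)-W$ as a sum of rank-one power series whose leading degrees are $1,1,4,8,12,\dots$

**Step 1: Dependence on $\xi$.** The matrices $p_0q_0^T$, $\alpha q_0^T$ and $p_0\beta^T$ are the three blocks of $\xi$, and $\mu=\mathrm{tr}(H\xi)$. Put $Q=\mu\alpha\beta^T=(\alpha q_0^T)H(p_0\beta^T)$. From (3),

$$
\begin{aligned}
p_1&=(\alpha q_0^TH)^T(\alpha q_0^TH)\,p_0, & p_{i+2}&=\|Q\|_F^2\,H^THp_i,\\
q_1&=(Hp_0\beta^T)(Hp_0\beta^T)^Tq_0, & q_{i+2}&=\|Q\|_F^2\,HH^Tq_i,\\
h_{i,j+1}&=\langle\alpha q_i^TH,\ \alpha q_j^TH\rangle, & h_{i+1,j}&=\langle Hp_i\beta^T,\ Hp_j\beta^T\rangle,
\end{aligned}
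$$

$$\mu^{-1}p_{i+1}q_{j+1}^T=H^T(\alpha q_i^T)^T\,Q\,(p_j\beta^T)^TH^T .$$

Hence each quantity below is the value at $\xi$ of a homogeneous polynomial on $T_W\mathcal M$ that depends smoothly on $W$.

| Quantity | $\mu$ | $h_{ij}$ | $p_iq_j^T$ | $p_i\beta^T$, $\alpha q_i^T$ | $\mu^{-1}p_iq_j^T$ for $i,j\ge1$ |
|---|---|---|---|---|---|
| Degree | $1$ | $2i+2j$ | $2i+2j+1$ | $2i+1$ | $2i+2j$ |

**Step 2: A scalar system.** Regard $\mu$ and the $h_{ij}$ with $(i,j)\ne(0,0)$ as indeterminates, with weights $1$ and $2i+2j$. We seek formal series $\lambda,\phi_i,\psi_i$ ($i\ge1$) in these indeterminates, with coefficients polynomial in $t$. Define

$$
\begin{aligned}
g(t)&=\sum_{j\ge1}h_{0,j-1}\psi_j(t), & L(\tau,t)&=1+\sum_{i,j\ge1}h_{i,j-1}\psi_i(\tau)\psi_j(t),\\
\tilde g(t)&=\sum_{j\ge1}h_{j-1,0}\phi_j(t), & \tilde L(\tau,t)&=1+\sum_{i,j\ge1}h_{j-1,i}\phi_i(\tau)\phi_j(t),
\end{aligned}
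$$

and $\mathcal I[F]=\int_0^t(t-\tau)\lambda(\tau)F\,d\tau$. We require

$$\psi_1=-t(1+\mu g),\qquad \phi_1=-t(1+\mu\tilde g),\tag{11}$$

$$\mathcal I[L]=-tg,\tag{12}$$

$$\psi_{i+1}=-\mathcal I[L\,\phi_i(\tau)],\qquad \phi_{i+1}=-\mathcal I[\tilde L\,\psi_i(\tau)].\tag{13}$$

This system can be solved by induction on the weight $w$. Equation (11) gives the weight-$w$ parts of $\psi_1$ and $\phi_1$ from lower weights. Every term of $L-1$ and of $g-\psi_1$ carries an indeterminate, so (12) then gives the weight-$w$ part of $\lambda$. Finally (13) gives those of $\psi_i$ and $\phi_i$, successively in $i$.

The same induction shows that the weight-$w$ parts of $\phi_i$ and $\psi_i$ are constant multiples of $t^{2i-1+w}$, and that of $\lambda$ is a constant multiple of $t^w$. In particular, the known terms in (12) are multiples of $t^{w+2}$, so (12) is solvable at each stage. The weight-zero parts are

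$$\lambda^0=2,\qquad \phi_i^0=\psi_i^0=-\frac{(-2)^{i-1}}{(2i-1)!}\,t^{2i-1}.\tag{14}$$

**Step 3: The system describes the geodesic.** Substitute the actual values of $\mu$ and $h_{ij}$, and define formal series in $t$ by

$$u=\mu\alpha+\sum_{i\ge1}\phi_ip_i,\qquad v=\mu\beta+\sum_{i\ge1}\psi_iq_i,\qquad \hat\gamma=W+t\xi+\mu^{-1}\mathcal I[u(\tau)v(\tau)^T].$$

We have $Wq_{i+1}=\mu\|\beta\|^2p_i$ and $q_i^Tq_{j+1}=\mu^2\|\beta\|^2h_{ij}$. Therefore

$$\frac{\hat\gamma v}{\mu\|\beta\|^2}=(\psi_1+t+t\mu g)\,p_0+(tg+\mathcal I[L])\,\mu\alpha+\sum_{i\ge1}\big(\psi_{i+1}+\mathcal I[L\phi_i(\tau)]\big)p_i=0 .$$

The transposed calculation shows that $\hat\gamma^Tu$ is a scalar series times $\beta$. That series vanishes, since $v^T\hat\gamma^Tu=0$ and $v^T\beta=\mu\|\beta\|^2\ne0$.

By Lemma 1(b), the true geodesic has columns in $\mathrm{col}[A,\alpha]$ and rows in $\mathrm{col}[B,\beta]$. Near $t=0$ it has unique analytic left and right null vectors in $\mu\alpha+\mathrm{col}\,A$ and $\mu\beta+\mathrm{col}\,B$. Its acceleration is normal, and so is a multiple of their outer product. Thus $\gamma$ and $\hat\gamma$ both solve

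$$\ddot\gamma=\mu^{-1}\lambda uv^T,\qquad \gamma v=0,\qquad \gamma^Tu=0,$$

with the same initial data and the same normalization of $u$ and $v$.

These relations have only one formal solution. Let superscripts denote coefficients in $t$. The coefficient of $t^i$ in $\gamma v=0$ expresses

$$Wv^{(i)}+\frac{\mu^2\|\beta\|^2}{i(i-1)}\lambda^{(i-2)}\alpha$$

through earlier coefficients, with the second term absent for $i=1$. The two terms are orthogonal, so $v^{(i)}$ and $\lambda^{(i-2)}$ are determined. Then $\gamma^Tu=0$ determines $u^{(i)}$. Hence $\hat\gamma$ is the Taylor series of $\gamma$.

**Step 4: Decomposition into rank-one series.** Put $\phi_0=\psi_0=1$, and define the following series:

$$c_{ij}=\int_0^1(1-\tau)\lambda\phi_i\psi_j\,d\tau,\quad \kappa=1-\mu c_{00},\quad \bar p=\sum_{i\ge1}c_{i0}p_i,\quad \bar q=\kappa^{-1}\sum_{j\ge1}c_{0j}q_j .$$

The degrees in Step 1 match the powers of $t$ in Step 2. Expanding $\hat\gamma$, we obtain the Taylor series in $\xi$

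$$\mathrm{Exp}_W(\xi)-W=pq^T-(\kappa\alpha-\bar p)(\beta-\bar q)^T+\mu^{-1}\sum_{i,j\ge1}\tilde c_{ij}\,p_iq_j^T,$$

where $\tilde c_{ij}=c_{ij}+\mu c_{i0}c_{0j}/\kappa$.

By (14), the constant terms of the $\tilde c_{ij}$ form the Gram matrix of the linearly independent polynomials $\phi_i^0$, for the weight $2(1-\tau)$ on $[0,1]$. Every leading principal minor of $(\tilde c_{ij})$ is therefore an invertible formal series. Gaussian elimination gives

$$\tilde c_{ij}=\sum_{l\le\min(i,j)}x_{il}y_{jl},$$

where $x_{il},y_{jl}$ are formal series and $x_{ll},y_{ll}$ have nonzero constant terms. With $a_l=\sum_{i\ge l}x_{il}p_i$ and $b_l=\sum_{j\ge l}y_{jl}q_j$, we arrive at

$$\mathrm{Exp}_W(\xi)-W=pq^T-(\kappa\alpha-\bar p)(\beta-\bar q)^T+\mu^{-1}\sum_{l\ge1}a_lb_l^T.\tag{15}$$

The $l$-th term of the sum begins in degree $4l$.

**Step 5: Proof of (b).** The vectors $p_0,\dots,p_{s-1}$ are linearly independent outside the zero set of a polynomial in $(p,q)$, and likewise for $q_0,\dots,q_{s-1}$. Neither polynomial vanishes identically. To see this, take $\alpha,\beta\ne0$, and let $p_0$ and $q_0$ be the sums of the $k$ left and the $k$ right singular vectors. Then $\mu>0$, and $p_i$ and $q_i$ have coordinates proportional to $(\sigma_1^{-i},\dots,\sigma_k^{-i})$. These form a Vandermonde system.

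Fix a regular pair for which both families are independent. Replacing $p$ by $tp$ multiplies $\mu,\alpha,p_i,q_i$ by $t,t,t^{2i+1},t^{2i}$ respectively. Since $\gamma$ is analytic, (15) gives

$$\gamma(t)-W=\mathbf A(t)\,\mathrm{diag}(t,t,t^4,t^8,\dots,t^{4s-4})\,\mathbf B(t)^T+O(t^{4s}),\tag{16}$$

with polynomial matrices $\mathbf A$ and $\mathbf B$. The columns of $\mathbf A(0)$ are nonzero multiples of $p,\alpha,p_1,\dots,p_{s-1}$, and those of $\mathbf B(0)$ are nonzero multiples of $q,\beta,q_1,\dots,q_{s-1}$. Both matrices have rank $s+1$, so the bound on $\sigma_{s+1}$ follows. Every matrix of rank at most $s$ is at least this far from $\gamma(t)-W$, which rules out order $4s-4$.

**Step 6: Proof of (a).** Let $d=4s-5$, and give $p_i$ and $q_i$ weight $2i$. In (15), keep only the terms with $l\le s-2$. From $\bar p,\bar q,a_l,b_l$, delete all terms of total weight at least $d$, and keep the same names for the resulting finite sums. For a scalar $\hat\kappa$ to be chosen, put

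$$Y=W+pq^T-(\hat\kappa\alpha-\bar p)(\beta-\bar q)^T+\mu^{-1}\sum_{l\le s-2}a_lb_l^T .$$

Then $\mathrm{rank}(Y-W)\le s$. The four blocks of $Y$ are

$$Y=Y_0+(p_0+\bar p)\beta^T+\alpha(q_0+\hat\kappa\bar q)^T+(1-\hat\kappa)\alpha\beta^T,$$

where $Y_0=W+p_0q_0^T-\bar p\bar q^T+\mu^{-1}\sum_{l\le s-2}a_lb_l^T$. For small $\xi$, the Schur complement shows that $Y$ has rank $k$ exactly when

$$\hat\kappa=\frac{1-q_0^TY_0^\dagger(p_0+\bar p)}{1+\bar q^TY_0^\dagger(p_0+\bar p)}.\tag{17}$$

We choose this value. Because the geodesic has rank $k$, the untruncated series satisfy (17) with $\kappa$ in place of $\hat\kappa$. By Step 1, the truncation changes the matrices

$$Y_0,\quad \bar p\beta^T,\quad \alpha\bar q^T,\quad (p_0+\bar p)q_0^T,\quad (p_0+\bar p)\bar q^T\tag{18}$$

only in degrees greater than $d$. The two inner products in (17) are traces of $Y_0^\dagger$ times the last two of these matrices. Hence $\hat\kappa$ agrees with $\kappa$, and $Y$ agrees with $\mathrm{Exp}_W(\xi)$, through degree $d$.

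It remains to extend this update to a retraction on general tangent vectors. By Step 1, the matrices (18) are polynomials in $\xi$. At $\xi=0$ we have $Y_0=W$, and the denominator of (17) equals one. So there is a smooth map $\chi_W(\xi)\in T_W\mathcal M$, defined near the zero section, that equals $P_W(Y-W)$ for regular pairs. Let $\chi^{\le d}_W$ be its Taylor polynomial of degree $d$ in $\xi$. With $\zeta$ as in Theorem 3, define

$$R_W(\xi)=\Phi_W\big(W+\zeta+\chi_W(\xi)-\chi_W^{\le d}(\xi)\big).$$

The argument of $\Phi_W$ equals $\mathrm{Exp}_W(\xi)+O(\|\xi\|^{d+1})$, so $R$ is a retraction of order $d$. For a regular pair, the agreement just proved gives $\chi_W^{\le d}(\xi)=P_W(\zeta)$. Hence $R_W(\xi)=\Phi_W(Y)=Y$. Regular pairs are dense, and a rank bound is preserved under limits, so $R$ has update rank $s$.

For fixed $s$, the finite sums are fixed polynomial expressions. By (3), the quantities $h_{ij}$ and $p_i/\mu$ ($i\ge1$) can be computed without dividing by $\mu$, so the formula for $Y$ extends by continuity to nonregular pairs. It needs a bounded number of products with $W^\dagger$ and $W^{\dagger T}$, and the Woodbury formula for $Y_0^\dagger$. The storage format is restored as in lines 5–7 of Algorithm 1. The total cost is $O((n+m)k)$.

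For $s=2$, Equation (14) gives $\bar p=-p_1/3$ and $\bar q=-q_1/3$, which yields (4). ■

## Appendix F. Proof of Theorem 7

**Upper bound.** Apply Theorem 4 with $\sigma_*=23\sigma/24$, so that $\rho_*\le1/23$. By Stirling's formula, $\delta\le\varepsilon$ for some $j=O(\log(1/\varepsilon)/\log\log(1/\varepsilon))$. The matrix $W'=W_1+\gamma_0(1)$ has rank $k$, and $\mathrm{rank}(W'-W)\le2j+1$ by Lemma 1(b).

**Lower bound.** Below, $C$ denotes absolute constants that may change from line to line. Let $k\ge2$ be even and $n=m=k+1$. Let $T$ be the $k\times k$ tridiagonal matrix with diagonal entries $1/2$ and adjacent entries $1/4$. Take

$$W=\mathrm{diag}(T^{-1},0),\qquad p=q=\mathbf e_1+\mathbf e_{k+1}.$$

Then $1\le\sigma\le2$, $\nu=\sqrt3$, $\mu=1/2$ and $p_i=q_i=(T/2)^i\mathbf e_1$. Put $t_0=1/48$. The steps $t\xi$ with $0\le t\le t_0$ satisfy $\rho\le1/24$. By (6), $\gamma$ extends holomorphically beyond the disc $|t|\le t_0$, and $\|\gamma(t)-W\|\le1$ on that disc.

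Let $F(t)=\det(\gamma(t)-W)$. The matrix $[p_0,\dots,p_{k-1}]$ is triangular, with diagonal entries $8^{-i}$. By (16) with $s=k$, the first nonzero Taylor coefficient of $F$ has degree $2+2k(k-1)$. Its absolute value is

$$2^{k-1}\,8^{-k(k-1)}\det\mathbf G,$$

where $\mathbf G$ is the Gram matrix of $\phi^0_1,\dots,\phi^0_{k-1}$ from Appendix E.

The determinant of $\mathbf G$ is the product of the squared distances from each $\phi_l^0$ to the span of its predecessors. By the extremal property of Legendre polynomials, a monic polynomial $P$ of degree $i\ge1$ has $\int_0^{1/2}P^2\ge e^{-Ci}$. With (14), this shows that the $l$-th squared distance is at least $e^{-Cl\log(l+1)}$. The coefficient above is therefore at least $e^{-Ck^2\log k}$, and Cauchy's estimate gives

$$\max_{|t|=t_0/2}|F(t)|\ge e^{-Ck^2\log k}.$$

We apply the two-constants theorem (Ransford, 1995, Section 4.3) to the disc slit along $[0,t_0]$. Since $|F|\le1$ on the disc, it gives

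$$|F(t)|\le\Big(\max_{[0,t_0]}|F|\Big)^{h(t)},$$

where $h(t)$ is the harmonic measure of the slit. On $|t|=t_0/2$, this measure is bounded below by a positive absolute constant. Hence $|F(t)|\ge e^{-Ck^2\log k}$ for some real $t\in[0,t_0]$.

At this $t$, all singular values of $\gamma(t)-W$ are at most one. Thus $\sigma_{k/2+1}^{\,k/2+1}\ge|F(t)|$, and

$$\sigma_{k/2+1}(\gamma(t)-W)\ge e^{-Ck\log k}.$$

So $s(\varepsilon)>k/2$ whenever $2\varepsilon<e^{-Ck\log k}$. Taking the largest such even $k$ proves the lower bound. ■
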